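# Approximate Tracking of Velocity Histories in the 2D Cahn–Hilliard–Oberbeck–Boussinesq System by Localized Heating

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Cahn–Hilliard–Oberbeck–Boussinesq system with quartic potential in a smooth bounded planar domain with no-slip walls. The controls are unconstrained in size and supported in an arbitrarily small open set. Starting from any state of finite energy, the velocity can be made to follow any prescribed history on $[\tau,T]$, for any $0<\tau<T$, with arbitrarily small error in the energy norm. A single heat source suffices if the thermal expansion coefficient is nonzero or if there is no solutal buoyancy. In the remaining case we also use a localized force. When there is no thermal buoyancy, the order parameter can simultaneously be brought arbitrarily close at time $T$ to any profile of the same mass. The tracking property is false for the Navier–Stokes equation with a localized force. Here it results from the combination of latent heat and surface tension.

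**2020 Mathematics Subject Classification.** 35Q93, 76D55, 93B05, 93C20

**Keywords.** Cahn–Hilliard equation, Oberbeck–Boussinesq system, tracking, global approximate controllability, capillary stress, return method.

**Table of Contents**

1. Introduction
2. Preliminaries
3. Analysis of the State Equation with Localized Sources
4. Density of the Averaged Capillary Forces
5. The State Equation at Large Concentration
6. Analysis of the Control Problem

## 1. Introduction

In nonisothermal phase-field models for binary fluids, the temperature enters the chemical potential, and gradients of the concentration exert a stress on the mixture. A heater can therefore set the fluid in motion even without gravity. Peralta [17] studied the problem of bringing such a flow close to a desired one by localized controls, and established the existence of optimal controls together with first and second order optimality conditions. These results characterize the minimizers, but leave open how close to the target one can come. This is the question addressed here.

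Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$, let $\omega\subset\Omega$ be nonempty and open, and let $T>0$. The order parameter $\phi$, the velocity $u$ and the temperature $\theta$ satisfy

$$
\begin{cases}
\partial_t\phi+u\cdot\nabla\phi-m\Delta\mu=0,\qquad \mu=-\alpha\Delta\phi+f(\phi)+l_c\theta,\\
\partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p=\mathcal K(\mu-l_c\theta)\nabla\phi+(\alpha_1+\alpha_2\phi+\alpha_3\theta)g+y,\\
\operatorname{div}u=0,\\
(\partial_t+u\cdot\nabla)(\theta-l_h\phi)-\kappa\Delta\theta=g\cdot u+z
\end{cases}\tag{1.1}
$$

in $(0,T)\times\Omega$, where $f(\phi)=\phi^3-\phi$, together with

$$
\partial_n\phi=\partial_n\Delta\phi=\partial_n\theta=0,\quad u=0\ \text{ on }\Gamma,\qquad(\phi,u,\theta)(0)=(\phi_0,u_0,\theta_0).\tag{1.2}
$$

The constants $m,\alpha,\nu,\kappa,\mathcal K,l_c,l_h$ are positive, $\alpha_1,\alpha_2,\alpha_3\in\mathbb R$, and $g\in\mathbb R^2$ is the gravity. The force $y$ and the heat source $z$ are supported in $\omega$. No control acts on the Cahn–Hilliard equation.

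We prove two results, valid for all initial data of finite energy and all $0<\tau<T$. The norm on velocity histories is that of $C([\tau,T];L^2)\cap L^2(\tau,T;H^1)$.

* **Tracking (Theorem 6.1).** Every divergence-free no-slip velocity history in this space can be approximated, along with any terminal temperature up to an additive constant. One may take $y=0$ provided that
$$\alpha_3\neq0\quad\text{or}\quad\alpha_2g=0.\tag{H}$$
* **Tracking with a prescribed phase pattern (Theorem 6.2).** If $\alpha_3g=0$, one can approximate the velocity history and, in $H^1$, any terminal order parameter with the mass of $\phi_0$. Again $y=0$ under (H).

Condition (H) covers all thermally expanding mixtures as well as the absence of gravity. In particular, for $g=0$ the pair $(\phi,u)$ is globally approximately controllable in arbitrarily small time by one localized heat source.

Let us compare this with earlier work. J.-L. Lions' problem on the global controllability of the Navier–Stokes equation with no-slip walls was recently solved in [11, 13]. Those results concern the terminal state, and they cannot be extended to tracking. Indeed, let $u_d\ne0$ be a smooth, time-independent, divergence-free field with compact support in $\Omega\setminus\bar\omega$. If Navier–Stokes flows forced in $\omega$ converged to $u_d$ in the above norm, then testing the equation with $u_d$ would give $\nu\int_\Omega|\nabla u_d|^2=0$. The tracking results in [12, 15] hold on tori, use forces that are not localized, and measure the velocity history in a time-integrated relaxation norm.

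Global controllability through a localized heat source has been obtained for the Boussinesq system on the torus [16] and in a channel with slip walls [18]. For the Cahn–Hilliard equation [9] and the Cahn–Hilliard–Navier–Stokes system [10], global approximate controllability is known on tori, with Fourier controls that act everywhere and enter the phase equation directly. A local result for a one-dimensional model is given in [3]. We are not aware of an earlier result on the tracking of arbitrary velocity histories by a localized control.

The mechanism is the following. Through the latent heat, the heater can hold a large deficit of concentration in $\omega$, so that $\phi$ is close to a large constant $M$ elsewhere. Perturbations of this constant diffuse with coefficient $3mM^2$. Concentration waves with frequency of order $M^2$, emitted from $\omega$, then fill the whole domain. The fluid responds only to their averaged capillary stress, and we show that the resulting forces are dense among all forces. To return from the level $M$ to a prescribed pattern in a short time, we prepare a temperature gradient that drives the excess concentration back into $\omega$.

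Several ingredients have precedents. The large excursion is an instance of Coron's return method [4], and a large constant state was used to speed up a nonlinear diffusion in [5]. The enlargement of the control space by fast oscillations follows Agrachev and Sarychev [1], and the decomposition of stresses into squares goes back to Nash [14]. The density statement is a variant of the linearized Calderón problem with partial data [6]. Holomorphic functions that are real on the boundary are used for such problems in [8]. Closest in method is [11], where a separation argument and products of harmonic functions prescribe the mean drift of a large oscillating velocity. In our construction the oscillation is carried by the concentration, so the velocity can stay close to its target.

The results concern the model with the quartic potential. The controls are large, and $\phi$ leaves the interval $[-1,1]$. We do not claim controllability of the full triple $(\phi,u,\theta)$.

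The paper is organized as follows. Section 2 fixes the notation. Section 3 shows that the heater can imitate localized mass sources and stresses. Section 4 proves the density of the capillary forces, and Section 5 contains the estimates at large concentration. The main theorems and their consequence for optimal control are given in Section 6.

## 2. Preliminaries

Let $X=L^2(\Omega)$ and $Y=H^1(\Omega)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product of scalars, vectors and matrices, and $\langle\cdot\rangle$ for the average over $\Omega$. The closures in $L^2$ and $H^1$ of the divergence-free fields in $C_c^\infty(\Omega)^2$ are denoted by $H$ and $V$. Let $A_S$ be the Stokes operator, let $A_N=-\Delta$ with the Neumann condition, and let $Y^s=D((I+A_N)^{s/2})$. We set $\nabla^\perp=(-\partial_2,\partial_1)$ and

$$
\mathcal X_\tau=C([\tau,T];H)\cap L^2(\tau,T;V),\qquad\mathcal D=C_c^\infty((0,T)\times\omega).
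$$

The symmetric $2\times2$ matrices with entries in $\mathcal D$ form the space $\mathcal D_{\rm sym}$. The letter $c$ denotes generic positive constants.

We use the Gagliardo–Nirenberg inequalities $\|v\|_{L^4}^2\le c\|v\|\|v\|_{H^1}$ and $\|\nabla v\|_{L^6}^2\le c\|v\|_{H^1}\|v\|_{W^{2,4}}$. For $r\in Y^3$ with zero average, elliptic regularity gives $\|r\|_{H^2}\le c\|\Delta r\|$, and we have

$$
\|\nabla r\|_{L^4}^2\le c\|\nabla r\|\|\Delta r\|,\quad\|\Delta r\|^2\le\|\nabla r\|\|\nabla\Delta r\|,\quad\|r\|_{W^{2,4}}^2\le c\|\Delta r\|\|\nabla\Delta r\|.\tag{2.1}
$$

After shrinking $\omega$, we assume that it is a disc with center $x_*$ and that $\bar\omega\subset\Omega$. Fix $\rho\in C_c^\infty(\omega)$ with $\langle\rho\rangle=1$, and define $P$ by

$$
m\Delta P=\rho-1,\qquad\partial_nP=0,\qquad\langle P\rangle=0.\tag{2.2}
$$

Since $\Delta P$ is constant near $\Gamma$, we have $P\in Y^s$ for every $s$.

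We will also need the Boussinesq system

$$
\begin{cases}
\partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p=\alpha_3hg+F,\qquad\operatorname{div}u=0,\\
\partial_th+u\cdot\nabla h-\kappa\Delta h=g\cdot u+G,
\end{cases}\tag{2.3}
$$

with $u=0$ and $\partial_nh=0$ on $\Gamma$. For data in $H\times X$ and $(F,G)\in L^2(V^*\times Y^*)$, the classical two-dimensional theory (see [21] for the method) provides a unique weak solution, and

$$
\|(u,h)\|_{C(H\times X)\cap L^2(V\times Y)}\le c\big(\|(u,h)(0)\|+\|(F,G)\|_{L^2(V^*\times Y^*)}\big).\tag{2.4}
$$

By [17, Theorem 3.2], problem (1.1)–(1.2) has a unique weak solution for data in $Y\times H\times X$ and square-integrable controls. The uncontrolled solution belongs to $Y^2\times V\times Y$ at almost every time, and we may restart it at such a time in $(0,\tau)$. **In all proofs we therefore assume that $(\phi_0,u_0,\theta_0)\in Y^2\times V\times Y$.** We put $M_0=\langle\phi_0\rangle$.

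## 3. Analysis of the State Equation with Localized Sources

For $\sigma=(s,F,z)\in\mathcal S:=L^2((0,T)\times\Omega)^4$, consider the extended system

$$
\begin{cases}
\partial_t\phi+u\cdot\nabla\phi-m\Delta\mu=s,\qquad\mu=-\alpha\Delta\phi+f(\phi)+l_c\theta,\\
\partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p=-\mathcal K\alpha\operatorname{div}(\nabla\phi\otimes\nabla\phi)+(\alpha_2\phi+\alpha_3\theta)g+F,\\
(\partial_t+u\cdot\nabla)(\theta-l_h\phi)-\kappa\Delta\theta=g\cdot u+z,
\end{cases}\tag{3.1}
$$

with $\operatorname{div}u=0$ and (1.2). For $\sigma=(0,y,z)$ this is (1.1) with a modified pressure. Throughout, we write

$$
M=\langle\phi\rangle,\qquad\psi=\phi-M,\qquad h=\theta-l_h\phi,
$$

so that $M'=\langle s\rangle$. A source is called *localized* if it has the form $(s,\operatorname{div}S,z)$, where $S\in\mathcal D_{\rm sym}$ and $s,z$ vanish outside $(0,T)\times\omega$.

### 3.1. Well-posedness and stability

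For every $\sigma\in\mathcal S$, system (3.1) has a unique strong solution

$$
(\phi,u,\theta)\in L^2(Y^4\times D(A_S)\times Y^2)\cap H^1(X\times H\times X)\subset C([0,T];Y^2\times V\times Y).
$$

For $s=0$ this is [17, Theorems 3.2–3.4]. A nonzero $s$ requires three changes in those Galerkin estimates.

* The average is now $M_0+\int_0^t\langle s\rangle$.
* The energy identity contains $(s,\mu)$. It is bounded by $c\|s\|(\|\nabla\mu\|+1+\|\phi\|_{L^4}^4+\|\theta\|^2)$, so Gronwall's lemma still applies.
* The $Y^2$ estimate contains $(s,\Delta^2\phi)$, which is absorbed by Young's inequality.

**Lemma 3.1.** *(a) Let $\sigma_n\in\mathcal S$ be a possibly unbounded sequence whose solutions are bounded in $L^\infty(Y^2\times V\times Y)$, and let $e_n\rightharpoonup0$ in $\mathcal S$. Then the difference of the solutions with sources $\sigma_n+e_n$ and $\sigma_n$ tends to zero in $C(Y\times H\times X)\cap L^2(Y^3\times V\times Y)$.*

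*(b) Suppose that $(F_n,G_n)-(F,G)$ is the sum of a sequence tending to zero in $L^2(V^*\times Y^*)$ and a sequence tending weakly to zero in $L^2(X^3)$. Then the corresponding solutions of (2.3), with fixed initial data, converge in $C(H\times X)\cap L^2(V\times Y)$.*

*Proof.* (a) We drop the index $n$ from the solutions. Let $(\phi,u,h)$ correspond to $\sigma_n$, and let $(\phi+r,u+w,h+\zeta)$ correspond to $\sigma_n+e_n$. Let $[0,T_n]$ be the largest interval on which $\|r\|_Y^2+\|w\|^2+\|\zeta\|^2\le1$. On this interval,

$$
\begin{aligned}
\|\nabla(f(\phi+r)-f(\phi))\|+\|\nabla\phi\otimes\nabla r\|+\|\nabla r\otimes\nabla r\|&\le c\|r\|_{Y^2},\\
\|(u+w)\cdot\nabla r+w\cdot\nabla\phi\|_{Y^*}&\le c(\|r\|_{Y^2}+\|w\|),\\
|((w\cdot\nabla)u,w)|+|(w\cdot\nabla h,\zeta)|&\le c(\|w\|\|w\|_V+\|\zeta\|\|\zeta\|_Y).
\end{aligned}
$$

Test the equations for the differences with $\Xi_n=(r-\Delta r,w,L\zeta)$. The constant $L$ is chosen large enough for the dissipation to absorb the coupling term $ml_c(\nabla\zeta,\nabla\Delta r)$. Put $E=\|r\|_Y^2+\|w\|^2+L\|\zeta\|^2$. Using $\|r\|_{Y^2}^2\le c\|r\|_Y\|r\|_{Y^3}$, we find

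$$
E'+c^{-1}(\|r\|_{Y^3}^2+\|w\|_V^2+\|\zeta\|_Y^2)\le cE+2(e_n,\Xi_n).\tag{3.2}
$$

Thus $(r,w,\zeta)$ is bounded in $L^2(0,T_n;Y^3\times V\times Y)$. By the equations, its time derivative is bounded in $L^2(0,T_n;Y^*\times V^*\times Y^*)$. The compactness criterion of [20] shows that the functions $\mathbf 1_{(0,t)}\Xi_n$, for $t\le T_n$ and $n\ge1$, form a relatively compact subset of $\mathcal S$. Hence

$$
\sup_{t\le T_n}\Big|\int_0^t(e_n,\Xi_n)\Big|\to0.
$$

Gronwall's lemma in (3.2) now gives $T_n=T$ for large $n$, as well as the asserted convergence.

(b) Use the same argument with $\Xi_n=(w,\zeta)$. The a priori bound comes from (2.4), and the coefficient in Gronwall's lemma is $c(1+\|u\|_V^2+\|h\|_Y^2)\in L^1$, where $(u,h)$ is the limit solution. □

### 3.2. Sources that the heater can imitate

Define the output map

$$
\mathcal O(\sigma)=(\phi(T),u,\theta(T))\in Y\times\mathcal X_0\times X.
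$$

It is continuous by Lemma 3.1. For $\mathcal C\subset\mathcal S$, let $\mathcal R(\mathcal C)$ be the closure of $\mathcal O(\mathcal C)$. Then $\mathcal R(\mathcal C)=\mathcal R(\overline{\mathcal C})$.

Let $\mathcal C_0$ be the closure of the set of sources $(0,y,z)$ with $z\in\mathcal D$, where $y=0$ if (H) holds and $y\in\mathcal D^2$ otherwise.

Let $\mathcal C\supset\mathcal C_0$ be a closed subspace of $\mathcal S$. A *$\mathcal C$-oscillation* is a smooth pair $(a,w)(t,x,\vartheta)$ with values in $\mathbb R\times\mathbb R^2$ that has the following properties:

* it is $2\pi$-periodic with zero mean in $\vartheta$;
* it vanishes for $(t,x)$ outside a compact subset of $(0,T)\times\omega$, and $\operatorname{div}w=0$;
* $(\partial_\vartheta a,\partial_\vartheta w,0)(t,x,nt)\in\mathcal C$ for every $n$.

Denote the mean in $\vartheta$ by $[\,\cdot\,]$, and associate with such a pair the source

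$$
\Sigma(\phi)=\big([w\cdot\nabla a]-m\Delta[3\phi a^2+a^3],\ \operatorname{div}[w\otimes w+\mathcal K\alpha\nabla a\otimes\nabla a],\ 0\big).
$$

**Lemma 3.2.** *Let $\sigma_*\in\mathcal S$, and let $(a_k,w_k)$ be $\mathcal C$-oscillations with $\sup_{t,\vartheta}\|w_k\|_V\to0$. Suppose that $\operatorname{dist}(\sigma_*+\Sigma_k(\phi),\mathcal C)\to0$ uniformly for $\phi$ in bounded subsets of $L^2(Y^2)$. Then $\mathcal O(\sigma_*)\in\mathcal R(\mathcal C)$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathcal S$ onto $\mathcal C^\perp$, and let $\phi_\sigma$ be the order parameter generated by $\sigma$. By Lemma 3.1(a), the map

$$
\sigma\mapsto\sigma_*-\Pi(\sigma_*+\Sigma_k(\phi_\sigma))
$$

is continuous and compact. It sends the closed unit ball about $\sigma_*$ into a concentric ball whose radius tends to zero as $k\to\infty$. For large $k$, Schauder's theorem gives fixed points $\sigma_k\to\sigma_*$. They satisfy $\sigma_k+\Sigma_k(\phi_{\sigma_k})\in\mathcal C$.

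Fix $k$, let $(\phi,u,\theta)$ be the solution for $\sigma_k$, and evaluate $a_k,w_k$ at $\vartheta=nt$. The triple $(\phi+a_k,u+w_k,\theta)$ is bounded in $L^\infty(Y^2\times V\times Y)$ uniformly in $n$. It solves (3.1) with the source

$$
\sigma_k+\Sigma_k(\phi)+n(\partial_\vartheta a_k,\partial_\vartheta w_k,0)+(0,0,z_n)+e_n,
$$

where $z_n$ is supported in $\omega$. The remainder $e_n$ is a finite sum of products of a fixed $L^2$ function with a smooth function of $(t,x,nt)$ that is periodic with zero mean in its last argument. Thus $e_n\rightharpoonup0$, while the rest of the source lies in $\mathcal C$. Lemma 3.1(a) yields

$$
\operatorname{dist}(\mathcal O(\sigma_k),\mathcal R(\mathcal C))\le c\sup\|w_k\|_V.
$$

Letting $k\to\infty$ completes the proof. □

**Theorem 3.3.** *If $(\phi,u,\theta)$ solves (3.1) with a localized source, then*

$$
\big(\phi(T)-(M(T)-M_0)\rho,\ u,\ \theta(T)\big)\in\mathcal R(\mathcal C_0).
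$$

*Proof.* For $i=1,\dots,4$, let $\mathcal C_i$ be the closed span of $\mathcal C_{i-1}$ and the $i$-th of the families

$$
(ml_c\Delta q,\ \alpha_3qg+\nabla\pi,\ 0),\qquad(0,\operatorname{div}S,0),\qquad(\Delta q,0,0),\qquad(\operatorname{div}J,0,0),
$$

where $q,\pi\in\mathcal D$, $S\in\mathcal D_{\rm sym}$ and $J\in\mathcal D^2$. We first prove that $\mathcal R(\mathcal C_i)=\mathcal R(\mathcal C_{i-1})$.

Each family is a linear space. For $i\ge2$ it therefore suffices, by Lemma 3.2, to find $\mathcal C_{i-1}$-oscillations with $\sup\|w_k\|_V\to0$ such that $\Sigma_k$ tends, modulo $\mathcal C_{i-1}$, to an arbitrary member of the $i$-th family.

STEP 1. *Shifting the temperature.* If the source is $(ml_c\Delta q,\ y+\alpha_3qg+\nabla\pi,\ z)$, then $(\phi,u,\theta+q)$ solves (3.1) with the source

$$
(0,\ y,\ z+\partial_tq+u\cdot\nabla q-\kappa\Delta q),
$$

and has the same output. This settles $i=1$.

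STEP 2. *Stresses.* Let $\xi_1,\dots,\xi_4$ be the vectors $(1,0)$, $(0,1)$ and $(1,\pm1)/\sqrt2$. Every $q\in\mathcal D$ is a difference of squares in $\mathcal D$, since $4q=(q+\chi)^2-(q-\chi)^2$ when $\chi\in\mathcal D$ equals one on $\operatorname{supp}q$. Moreover, $\xi_1\otimes\xi_1+\xi_2\otimes\xi_2=\xi_3\otimes\xi_3+\xi_4\otimes\xi_4=I$. Hence every $S\in\mathcal D_{\rm sym}$ can be written as

$$
S=\frac{\mathcal K\alpha}2\sum_{j=1}^4A_j^2\,\xi_j\otimes\xi_j+\pi I,\qquad A_j,\pi\in\mathcal D.
$$

Set

$$
b=k^{-5}\sum_jA_j\cos(k\xi_j\cdot x-(2j-1)\vartheta),\qquad a=\Delta^2b,\qquad w=\frac{\alpha_3}{ml_c}\big(g\Delta b-\nabla(g\cdot\nabla b)\big).
$$

This is a $\mathcal C_1$-oscillation with $\|w\|_V=O(k^{-2})$. Since the frequencies are odd, $[a^3]=0$. Since they are distinct, the quadratic means contain no factor that oscillates in $x$. In $C^2$, the means $[a^2]$, $[w\cdot\nabla a]$ and $[w\otimes w]$ are therefore $O(k^{-2})$, and

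$$
[\nabla a\otimes\nabla a]=\tfrac12\sum_jA_j^2\,\xi_j\otimes\xi_j+O(k^{-1}).
$$

Thus $\Sigma_k\to(0,\operatorname{div}S,0)$.

STEP 3. *Chemical potentials without buoyancy.* The identity $6q=(q+\chi)^3+(q-\chi)^3-2q^3$ allows us to write $q=\sum_{j=1}^3A_j^3$ with $A_j\in\mathcal D$. Given $\varepsilon>0$, choose smooth periodic functions $p_j$ with disjoint supports such that

$$
[p_j]=0,\qquad[p_j^3]=1,\qquad[p_j^2]\le\varepsilon.
$$

They are obtained by concentrating a bump function with zero integral and nonzero cubic integral. Let $Q_j$ be the periodic fourth primitive of $p_j$ with zero mean, and set

$$
b=k^{-4}\sum_jA_jQ_j(kx_1-\vartheta),\qquad a=\Delta^2b,\qquad w=0.
$$

This is a $\mathcal C_2$-oscillation, because

$$
g\Delta b=\operatorname{div}\big(g\otimes\nabla b+\nabla b\otimes g-(g\cdot\nabla b)I\big).
$$

In $C^2$ we have $[a^2]=\sum_jA_j^2[p_j^2]+O(k^{-1})$ and $[a^3]=q+O(k^{-1})$. The stress in $\Sigma_k$ belongs to $\mathcal D_{\rm sym}$. Taking $\varepsilon$ small and then $k$ large, we approximate $(-m\Delta q,0,0)$ modulo $\mathcal C_2$.

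STEP 4. *Mass fluxes.* If $\beta\in\mathcal D$ has zero spatial integral at each time, then $\beta=\operatorname{div}\gamma$ with $\gamma\in\mathcal D^2$, and

$$
\nabla^\perp\beta=\operatorname{div}\begin{pmatrix}-2\partial_2\gamma_1&\partial_1\gamma_1-\partial_2\gamma_2\\ \partial_1\gamma_1-\partial_2\gamma_2&2\partial_1\gamma_2\end{pmatrix}.
$$

Given $J\in\mathcal D^2$, choose $\beta_0\in C_c^\infty(\omega)$ with integral one and support disjoint from the spatial support of $J$. Put $\beta_i=J_i-\beta_0\int_\Omega J_i$. Choose $b_i\in\mathcal D$ with $\Delta b_i=x_i$ near $\operatorname{supp}J$ and $b_i=0$ for $x$ near $\operatorname{supp}\beta_0$. Then

$$
a=k(\Delta b_2\cos\vartheta-\Delta b_1\sin\vartheta),\qquad w=\frac2k(\nabla^\perp\beta_1\cos\vartheta+\nabla^\perp\beta_2\sin\vartheta)
$$

is a $\mathcal C_3$-oscillation with $[w\cdot\nabla a]=\operatorname{div}J$. All other terms of $\Sigma_k$ lie in $\mathcal C_3$. We conclude that $\mathcal R(\mathcal C_4)=\mathcal R(\mathcal C_0)$.

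STEP 5. *Compensating the added mass in $\omega$.* Let the source be $(s,\operatorname{div}S,z)$. Put $N=M-M_0$ and $\phi^\flat=\phi-N\rho$. Then $(\phi^\flat,u,\theta)$ solves (3.1) with a heat source supported in $\omega$ and with

$$
\begin{aligned}
s^\flat&=s-\langle s\rangle\rho-Nu\cdot\nabla\rho-m\Delta\big(\alpha N\Delta\rho+f(\phi^\flat)-f(\phi)\big),\\
F^\flat&=\operatorname{div}\big(S+\mathcal K\alpha(\nabla\phi^\flat\otimes\nabla\phi^\flat-\nabla\phi\otimes\nabla\phi)\big)+\alpha_2N\rho g.
\end{aligned}
$$

The function $s^\flat$ vanishes outside $\omega$ and has zero spatial integral, so it is an $L^2$ limit of functions $\operatorname{div}J$. The stress in $F^\flat$ is symmetric and belongs to $L^2(H_0^1(\omega))$.

It remains to consider $\alpha_2N\rho g$. If $\alpha_3\ne0$, this force is available because $(0,\alpha_3qg,0)\in\mathcal C_3$ for all $q\in\mathcal D$. Otherwise it either vanishes or is available in $\mathcal C_0$. Thus the new source belongs to $\mathcal C_4$, which proves the theorem. □

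## 4. Density of the Averaged Capillary Forces

A *wave* is the complex-valued solution $W$ of

$$
\Delta W-i\lambda W=\chi,\qquad\partial_nW=0,\tag{4.1}
$$

where $\lambda>0$ and $\chi\in C_c^\infty(\omega;\mathbb C)$ has zero average. A wave is smooth, has zero average and satisfies $\partial_n\Delta W=0$. Its averaged capillary force is

$$
\mathcal F(W)=-\frac{\mathcal K\alpha}2\operatorname{Re}\operatorname{div}(\nabla W\otimes\nabla\bar W).
$$

For $v\in V$ we have $(\mathcal F(W),v)=-\frac{\mathcal K\alpha}2\operatorname{Re}\int_\Omega\Delta W\,v\cdot\nabla\bar W$.

Let $\mathcal H$ be the space of real $a\in C^\infty(\bar\Omega)$ with $\partial_na=0$ and $\operatorname{supp}\Delta a\subset\omega$. Identify $\mathbb R^2$ with $\mathbb C$. Suppose that $A$ is holomorphic in $\Omega\setminus\{x_*\}$, smooth up to $\Gamma$ and real on $\Gamma$. By the Cauchy–Riemann equations, $\operatorname{Re}A$ belongs to $\mathcal H$ once it is cut off near $x_*$.

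To produce such functions, consider the Schottky double of $\Omega$, a compact Riemann surface with an antiholomorphic involution $\iota$ that fixes $\Gamma$, see [2]. Its boundary charts are smooth diffeomorphisms up to $\Gamma$ by the Kellogg–Warschawski theorem. Let $\mathcal A$ be the real algebra of meromorphic functions on the double that have poles only at $x_*$ and $\iota x_*$ and satisfy $A\circ\iota=\bar A$. It has countable dimension.

By the Riemann–Roch theorem [7], a meromorphic function whose only pole is $x_*$ can take prescribed values at any finite set of other points. Applying the symmetrization $A\mapsto\frac12(A+\overline{A\circ\iota})$, we obtain two facts:

* elements of $\mathcal A$ take arbitrary complex values on finite subsets of $\Omega\setminus\{x_*\}$;
* $\mathcal A$ separates the points of $\Gamma$, so $\mathcal A|_\Gamma$ is dense in $C(\Gamma;\mathbb R)$.

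Fix a nonconstant $Z\in\mathcal A$. Its fibers and its critical set are finite.

**Lemma 4.1.** *Let $v\in H\cap H^1(\Omega)^2$ vanish in $\omega$. If $\int_\Omega a_1\,v\cdot\nabla a_2=0$ for all $a_1,a_2\in\mathcal H$, then $v=0$.*

*Proof.* Write $v=\nabla^\perp\beta$ with $\beta=0$ in $\omega$, and identify $v$ with $v_1+iv_2=2i\bar\partial\beta$. For $A_1,A_2\in\mathcal A$, the hypothesis and Stokes' formula give

$$
0=2\int_\Omega\operatorname{Re}A_1\operatorname{Re}(vA_2')=\operatorname{Re}\int_\Omega\bar A_1A_2'v+\oint_\Gamma\beta A_1\,dA_2.
$$

Take $A_1=AZ^j$ and $A_2=Z^{k+1}/(k+1)$ with $A\in\mathcal A$. Since $Z$ is real on $\Gamma$, we obtain

$$
\operatorname{Re}\int_\Omega\bar A\,G(Z)Z'v+\oint_\Gamma\beta A\,G(Z)\,dZ=0\tag{4.2}
$$

for every polynomial $G$ in $\zeta,\bar\zeta$ with real coefficients. The function $Z$ is bounded on $\bar\Omega\setminus\omega$. By the Stone–Weierstrass theorem, (4.2) therefore extends to all continuous $G$ with $G(\bar\zeta)=\overline{G(\zeta)}$.

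Choose $G(\zeta)=\gamma(\zeta)+\overline{\gamma(\bar\zeta)}$, where $\gamma$ is continuous with compact support in the open upper half-plane. The boundary term then vanishes. Using both $\gamma$ and $i\gamma$, we find

$$
\int_\Omega\Big(\gamma(Z)\bar AZ'v+\gamma(\bar Z)A\,\overline{Z'v}\Big)=0.
$$

The area formula yields, for almost every $\zeta$ in the upper half-plane,

$$
\sum_{Z(x)=\zeta}\frac{\overline{A(x)}\,v(x)}{\overline{Z'(x)}}+\sum_{Z(x)=\bar\zeta}\frac{A(x)\,\overline{v(x)}}{Z'(x)}=0,
$$

where the sums run over $x\in\Omega\setminus\omega$. The exceptional set can be chosen independently of $A$, because $\mathcal A$ has countable dimension.

The points in the two sums are distinct and finite in number. Choosing $A$ equal to one at one of them and to zero at the others shows that $v$ vanishes at each of them. Since preimages of null sets under $Z$ are null, $v=0$ almost everywhere. □

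**Theorem 4.2.** *Let $0\le t_1<t_2\le T$. Consider the finite sums*

$$
\sum_jc_j(t)^2\mathcal F(W_j)+\operatorname{div}S,\tag{4.3}
$$

*where $c_j\in C_c^\infty(t_1,t_2)$, the waves $W_j$ have distinct frequencies $\lambda_j$, and $S\in\mathcal D_{\rm sym}$ is supported in $(t_1,t_2)\times\omega$. These sums are dense in $L^2(t_1,t_2;V^*)$.*

*Proof.* Finite sums $\sum c_j^2F_j$ with $F_j\in V^*$ are dense, and $\mathcal F(W)$ depends continuously on $\lambda$. It is therefore enough to show that the convex cone generated by all $\mathcal F(W)$ and all $\operatorname{div}S$, with $S$ symmetric and in $C_c^\infty(\omega)^{2\times2}$, is dense in $V^*$.

If it is not, the Hahn–Banach theorem gives $v\in V\setminus\{0\}$ that pairs nonnegatively with the cone. The symmetric gradient of $v$ then vanishes in $\omega$, so $v$ coincides there with an infinitesimal rigid motion $\xi$. Put $\tilde v=v-\xi$. For real smooth $a$ with $\partial_na=0$, integration by parts gives $-\int_\Omega\Delta a\,\xi\cdot\nabla a=\frac12\int_\Gamma|\nabla a|^2\xi\cdot n$. Since $\tilde v\chi=0$, every wave satisfies

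$$
\frac12\int_\Gamma|\nabla W|^2\xi\cdot n+\lambda\operatorname{Im}\int_\Omega W\,\tilde v\cdot\nabla\bar W\ge0.\tag{4.4}
$$

If $a_1,a_2\in\mathcal H$ have zero average and $\chi=\Delta(a_1+ia_2)$, then $W\to a_1+ia_2$ in $H^2$ as $\lambda\to0$.

STEP 1. *The field $\xi$ is tangent to $\Gamma$.* Letting $\lambda\to0$ gives $\int_\Gamma|\nabla a|^2\xi\cdot n\ge0$ for all $a\in\mathcal H$. Apply this to the cut-off real parts of $A\cos kZ$ and $A\sin kZ$, with $A\in\mathcal A$, and add the two inequalities. The result is

$$
\int_\Gamma(|A'|^2+k^2A^2|Z'|^2)\,\xi\cdot n\ge0.
$$

Letting $k\to\infty$ and using the density of $\mathcal A|_\Gamma$, we get $\xi\cdot n\ge0$ on $\Gamma$. Since $\int_\Gamma\xi\cdot n=0$, it follows that $\xi\cdot n=0$. In particular $\tilde v\in H$.

STEP 2. *The term of order $\lambda$.* The boundary term in (4.4) is now zero. Dividing by $\lambda$ and letting $\lambda\to0$ yields $-2\int_\Omega a_1\tilde v\cdot\nabla a_2\ge0$. Replacing $a_1$ by $-a_1$ gives equality, and the integral does not change when constants are added to $a_1,a_2$. By Lemma 4.1, $v=\xi$ in $\Omega$. A rigid motion that vanishes on $\Gamma$ is zero, which is a contradiction. □

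## 5. The State Equation at Large Concentration

For a localized source, the fluctuation $\psi$ satisfies

$$
\begin{aligned}
\partial_t\psi+m\alpha\Delta^2\psi-3mM^2\Delta\psi={}&m\Delta\big((l_cl_h-1)\psi+3M\psi^2+\psi^3\big)\\
&-u\cdot\nabla\psi+ml_c\Delta h+s-\langle s\rangle,
\end{aligned}\tag{5.1}
$$

and $(u,h)$ solves (2.3) with

$$
F=-\mathcal K\alpha\operatorname{div}(\nabla\psi\otimes\nabla\psi)+(\alpha_2+l_h\alpha_3)\psi g+\operatorname{div}S,\qquad G=\kappa l_h\Delta\psi+z.\tag{5.2}
$$

### 5.1. Raising the concentration

Fix $t_1\in(0,\tau)$ and a smooth function $M$ on $[0,t_1)$ such that $M(0)=M_0$ and $M(t)=(t_1-t)^{-4}$ near $t_1$. We show that sending the average to infinity in this way has only a finite effect on the fluid.

**Lemma 5.1.** *The solution on $[0,t_1)$ with source $(M'\rho,0,0)$ satisfies $\nabla\psi\in L^4((0,t_1)\times\Omega)^2$. Moreover, $\|\nabla\psi(\tau_n)\|\to0$ along some sequence $\tau_n\uparrow t_1$.*

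*Proof.* Put $\delta=t_1-t$. It suffices to consider small $\delta$. Define

$$
\begin{gathered}
\zeta=\theta-l_hM,\qquad\Phi=\tfrac12(3M^2-1)\psi^2+M\psi^3+\tfrac14\psi^4,\\
\eta=-\alpha\Delta\psi+\partial_\psi\Phi+l_c\zeta+M'P.
\end{gathered}
$$

Since $\partial_\psi\Phi=f(M+\psi)-f(M)$, equation (2.2) gives $\partial_t\psi+u\cdot\nabla\psi=m\Delta\eta$. Up to a gradient, the capillary force is $\mathcal K(\eta-l_c\zeta-M'P)\nabla\psi$.

For large $M$, both $\Phi$ and $\psi\,\partial_\psi\Phi$ are comparable to $M^2\psi^2+\psi^4$, and $|\partial_M\Phi|\le c\Phi/M$. Set

$$
E_0=\|\nabla\psi\|^2+M^2\|\psi\|^2+\|\psi\|_{L^4}^4,\quad B=\|\nabla\eta\|+\|\zeta\|+M',\quad D_0=\|\nabla\eta\|^2+\|\nabla\zeta\|^2.
$$

Testing the definition of $\eta$ with $\psi$ gives $E_0\le cB\|\psi\|$. Therefore

$$
\|\psi\|\le cM^{-2}B,\qquad E_0\le cM^{-2}B^2.\tag{5.3}
$$

STEP 1. *A bound on the growth of the energy.* Let

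$$
E=\frac\alpha2\|\nabla\psi\|^2+\int_\Omega\Phi+M'(P,\psi)+\frac1{2\mathcal K}\|u\|^2+\frac{l_c}{2l_h}\|\zeta\|^2.
$$

Testing the three equations with $\eta$, $u/\mathcal K$ and $l_c\zeta/l_h$, we obtain

$$
\begin{aligned}
E'+m\|\nabla\eta\|^2+\frac{\kappa l_c}{l_h}\|\nabla\zeta\|^2\le{}&M'\int_\Omega\partial_M\Phi+M''(P,\psi)+M'(\psi u,\nabla P)\\
&+c(\|\psi\|^2+\|u\|^2+\|\zeta\|^2).
\end{aligned}
$$

By (5.3), the first three terms on the right are bounded by $c\delta^7B^2$, $c\delta^2B$ and $c\delta^3B\|u\|$. For small $\delta$ it follows that

$$
E'+c^{-1}D_0\le c(\|u\|^2+\|\zeta\|^2+\delta^{-4}).
$$

Also $E\ge c^{-1}(E_0+\|u\|^2+\|\zeta\|^2)-c\delta^{-2}$. Gronwall's lemma, started at a fixed time $t_0$ close to $t_1$, gives

$$
E_0(t)+\int_{t_0}^tD_0\le c\delta^{-3}.\tag{5.4}
$$

Summing over dyadic ranges of $\delta$ shows that $\delta^4D_0$ is integrable up to $t_1$.

STEP 2. *Improving the estimate.* Testing the definition of $\eta$ with $-\Delta\psi$ gives

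$$
\alpha\|\Delta\psi\|^2+\int_\Omega(3(M+\psi)^2-1)|\nabla\psi|^2=(\nabla(\eta-l_c\zeta-M'P),\nabla\psi).
$$

We have $(M+\psi)^2\ge\frac12M^2-\psi^2$ and $\int_\Omega\psi^2|\nabla\psi|^2\le c\|\psi\|_{L^4}^2\|\nabla\psi\|\|\Delta\psi\|$. By (5.4), $\|\psi\|_{L^4}^4=o(M^2)$, so the last integral can be absorbed. Thus

$$
\|\Delta\psi\|^2+\delta^{-8}\|\nabla\psi\|^2\le c(\delta^8D_0+\delta^{-2}).
$$

Together with (2.1) and (5.4), this implies

$$
\|\nabla\psi\|_{L^4}^4+\delta^{-1}\|\nabla\psi\|^2\le c(\delta^5D_0+1).
$$

The right side is integrable up to $t_1$, whereas $\delta^{-1}$ is not. Both assertions follow. □

By this lemma, the sources (5.2) belong to $L^2(0,t_1;V^*\times Y^*)$. Hence $(u,h)$ extends to a solution of (2.3) on $[0,t_1]$. We denote its value at $t_1$ by $(u_*,h_*)\in H\times X$.

### 5.2. Forcing the fluid at constant concentration

The following estimate is uniform in $M\in\mathbb R$.

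**Lemma 5.2.** *Let $\Psi$ be smooth, with $\langle\Psi\rangle=0$ and $\partial_n\Psi=\partial_n\Delta\Psi=0$. Put*

$$
\begin{gathered}
r=\psi-\Psi,\qquad D=\|\nabla\Delta r\|^2+(1+M^2)\|\Delta r\|^2,\\
e=ml_c\Delta h+s-\langle s\rangle-\partial_t\Psi+3mM^2\Delta\Psi.
\end{gathered}
$$

*At almost every time at which $\|\Psi\|_{H^4}$, $\|\nabla r\|$ and $\|u\|$ are at most $R$, we have*

$$
\frac d{dt}\|\nabla r\|^2+c_0D\le c_R-2(e,\Delta r).\tag{5.5}
$$

*Here $c_0>0$ is independent of $R$ and $M$, and $c_R$ is independent of $M$.*

*Proof.* By (5.1), $\partial_tr+m\alpha\Delta^2r-3mM^2\Delta r=\mathcal N+e$, where

$$
\mathcal N=m\Delta\big((l_cl_h-1)\psi+3M\psi^2+\psi^3\big)-u\cdot\nabla\psi-m\alpha\Delta^2\Psi.
$$

Let $L=1+|M|$. The function $\psi$ is bounded in $Y$, and hence in $L^8$. Hölder's inequality, the bound for $\|\nabla\psi\|_{L^6}^2$, the embedding $W^{2,4}\subset W^{1,\infty}$ and (2.1) give

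$$
\|\mathcal N\|\le c_RL(1+\|r\|_{W^{2,4}})\le c_RL\big(1+\|\Delta r\|^{1/2}\|\nabla\Delta r\|^{1/2}\big).
$$

Test the equation with $-\Delta r$. By Young's inequality,

$$
\|\mathcal N\|\|\Delta r\|+\|\Delta r\|^2\le\varepsilon D+c_{R,\varepsilon}(1+L^{4/3}\|\Delta r\|^2).
$$

Finally, $c_{R,\varepsilon}L^{4/3}\le\varepsilon(1+M^2)+c'$ and $c'\|\Delta r\|^2\le c'R\|\nabla\Delta r\|\le\varepsilon D+c''$, with $c',c''$ independent of $M$. Choosing $\varepsilon$ small proves (5.5). □

**Theorem 5.3.** *Let $t_1<t_2\le T$. Let $\bar F\in L^2(t_1,T;V^*)$ vanish on $(t_2,T)$, and let $z\in L^2((t_1,T)\times\omega)$. Denote by $(\bar u,\bar h)$ the solution of (2.3) on $[t_1,T]$ with data $(u_*,h_*)$ and sources $(\bar F,z)$. Then there are localized sources, with stresses supported in $(t_1,t_2)\times\omega$, whose solutions have the following properties:*

1. *the average of $\phi_n$ equals a constant $M_n$ on $[t_1,T]$, and $M_n\to\infty$;*
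2. *$(u_n,h_n)\to(\bar u,\bar h)$ in $C([t_1,T];H\times X)\cap L^2(t_1,T;V\times Y)$;*
3. *$\psi_n\to0$ in $C([t_2,T];Y)$.*

*Proof.* By Theorem 4.2, Lemma 3.1(b) and a diagonal argument, we may assume that $\bar F$ has the form (4.3).

STEP 1. *Construction.* On $(0,\tau_n)$ use the source of Lemma 5.1. Put $M_n=M(\tau_n)$ and $d_n=3mM_n^2$. On $(\tau_n,T)$ use the source $(s_n,\operatorname{div}S,z)$ and the comparison function $\Psi_n$, where

$$
s_n=-d_n\sum_jc_j\operatorname{Re}(e^{i\lambda_jd_nt}\chi_j),\qquad\Psi_n=\sum_jc_j\operatorname{Re}(e^{i\lambda_jd_nt}W_j).
$$

Here $\chi_j$ is the source of $W_j$ in (4.1), and $z$ is extended by zero. Since $\langle s_n\rangle=0$, property 1 holds. The functions $\Psi_n$ are bounded in $L^\infty(H^4)$ and vanish outside $(t_1,t_2)$. By (4.1), the residual in Lemma 5.2 is

$$
e=ml_c\Delta h_n-\sum_jc_j'\operatorname{Re}(e^{i\lambda_jd_nt}W_j).
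$$

Put $r_n=\psi_n-\Psi_n$ and integrate by parts in $(\Delta h_n,\Delta r_n)$. As long as Lemma 5.2 applies, we get

$$
\frac d{dt}\|\nabla r_n\|^2+\frac{c_0}2M_n^2\|\Delta r_n\|^2\le c_R+c_1\|\nabla h_n\|^2,\tag{5.6}
$$

with $c_1$ independent of $R$ and $n$.

STEP 2. *Uniform estimates.* Let $[\tau_n,T_n]$ be the largest interval on which $\|\nabla r_n\|\le R$ and $\int_{\tau_n}^t\|\nabla r_n\|_{L^4}^4\le1$. By Lemma 5.1, (5.2) and (2.4),

$$
\sup_{[0,T_n]}\|u_n\|+\int_0^{T_n}\|\nabla h_n\|^2\le c_2,
$$

where $c_2$ is independent of $R$ and $n$. Fix $R$ larger than $c_2$, $\sup_n\|\Psi_n\|_{L^\infty(H^4)}$ and $(1+c_1c_2)^{1/2}$. Since $\|\nabla r_n\|\le c\|\Delta r_n\|$, inequality (5.6) gives

$$
\begin{aligned}
\|\nabla r_n(t)\|^2&\le\|\nabla\psi(\tau_n)\|^2+c_RM_n^{-2}+c_1\int_{\tau_n}^te^{-M_n^2(t-t')/c}\|\nabla h_n\|^2\,dt',\\
\int_{\tau_n}^{T_n}\|\Delta r_n\|^2&\le c_RM_n^{-2}.
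\end{aligned}\tag{5.7}
$$

In view of (2.1), both inequalities defining $T_n$ are strict for large $n$. Hence $T_n=T$, and $\int_{\tau_n}^T\|\nabla r_n\|_{L^4}^4\to0$.

STEP 3. *Passage to the limit.* Extend $(\bar u,\bar h)$ to $[0,t_1]$ by the solution of Section 5.1. Its sources in (2.3) agree with those of $(u_n,h_n)$ on $(0,\tau_n)$, and their norms on $(\tau_n,t_1)$ tend to zero.

On $(\tau_n,T)$, the terms of (5.2) that contain $r_n$ tend to zero in $L^2(V^*\times Y^*)$. Since the $\lambda_j$ are positive and distinct, we have

$$
-\mathcal K\alpha\operatorname{div}(\nabla\Psi_n\otimes\nabla\Psi_n)\rightharpoonup\sum_jc_j^2\mathcal F(W_j),\qquad\Psi_n\rightharpoonup0,\qquad\Delta\Psi_n\rightharpoonup0
$$

weakly in $L^2((0,T)\times\Omega)$. Lemma 3.1(b) gives property 2. In particular, the functions $\|\nabla h_n\|^2$ are equi-integrable. Then (5.7) shows that $\sup_t\|\nabla r_n\|\to0$, which implies property 3. □

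### 5.3. Lowering the concentration

For a large parameter $\Lambda$, let $M_\Lambda$ solve

$$
M_\Lambda'=-\Lambda-M_\Lambda^2,\qquad M_\Lambda(T)=M_0.
$$

Explicitly, $M_\Lambda(t)=\sqrt\Lambda\tan\big(\sqrt\Lambda(T-t)+\arctan(M_0/\sqrt\Lambda)\big)$. This function tends to $+\infty$ as $t$ decreases to a time $t_\Lambda$, and $T-t_\Lambda\le\pi\Lambda^{-1/2}$.

Fix a divergence-free field $u_T\in C_c^\infty(\Omega)^2$ and a finite linear combination $Q$ of nonconstant eigenfunctions of $A_N$. Put

$$
\Theta=l_c^{-1}(\Lambda P+\Lambda^{2/3}Q),\qquad\gamma_0=\int_0^\infty e^{-x^3}dx.
$$

The first part of $\Theta$ drives the concentration into $\omega$, and the second determines the final pattern.

**Theorem 5.4.** *Assume $\alpha_3g=0$. Let $t_3\in(t_\Lambda,T)$ satisfy $M_\Lambda(t_3)\ge\Lambda$. Consider a strong solution of (3.1) on $[t_3,T]$ with source $(M_\Lambda'\rho,0,0)$ such that*

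$$
M=M_\Lambda\quad\text{and}\quad\|\psi\|_Y+\|u-u_T\|+\|h-\Theta\|\le\Lambda^{-1}\qquad\text{at }t=t_3.\tag{5.8}
$$

*Then, as $\Lambda\to\infty$ and uniformly over all such $t_3$ and solutions,*

$$
\sup_{[t_3,T]}\|u-u_T\|^2+\int_{t_3}^T\|u-u_T\|_V^2\to0,\qquad\psi(T)\to\tfrac13P-\gamma_0(mA_N)^{2/3}Q\ \text{ in }Y.
$$

*Proof.* We have $M=M_\Lambda$ on $[t_3,T]$. All constants below are independent of $\Lambda$ and $t_3$.

STEP 1. *The approximate pattern.* Let $\Psi$ solve the Neumann problem

$$
\partial_t\Psi=3mM^2\Delta\Psi-M^2(\rho-1)+m\Lambda^{2/3}\Delta Q,\qquad\Psi(t_3)=0.
$$

With $a(t',t)=3m\int_{t'}^tM^2$, the solution is

$$
\Psi(t)=\tfrac13(I-e^{-a(t_3,t)A_N})P-m\Lambda^{2/3}\int_{t_3}^te^{-a(t',t)A_N}A_NQ\,dt'.
$$

Since $M'\le-\Lambda$, we have $a(t',t)\ge\frac m4\Lambda^2(t-t')^3$. Hence $\Psi$ is bounded in $L^\infty(Y^4)$.

As $\Lambda\to\infty$, we have

$$
a(t_3,T)\ge3m\int_{M_0}^\Lambda\frac{x^2\,dx}{\Lambda+x^2}\to\infty,\qquad\Lambda^{2/3}(T-t_3)\to\infty.
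$$

Moreover, $\Lambda^{-1/3}M(T-\Lambda^{-2/3}x)\to x$ locally uniformly, so that $a(T-\Lambda^{-2/3}x,T)\to mx^3$. Dominated convergence in each eigenspace gives

$$
\Psi(T)\to\tfrac13P-\gamma_0(mA_N)^{2/3}Q\quad\text{in }Y.\tag{5.9}
$$

STEP 2. *The error terms.* Put

$$
\mathcal L=\kappa\Delta-u_T\cdot\nabla,\qquad h^a=\Theta+(t-t_3)\mathcal L\Theta.
$$

Then $\partial_nh^a=0$, because $u_T$ vanishes near $\Gamma$ and $\Theta\in Y^4$. Define $r=\psi-\Psi$, $w=u-u_T$ and $\zeta=h-h^a$. By (2.2) and the equation for $M$, the residual in Lemma 5.2 is

$$
e=ml_c\big(\Delta\zeta+(t-t_3)\Delta\mathcal L\Theta\big).\tag{5.10}
$$

Its second term is $O(\Lambda^{1/2})$ in $Y$. With $D$ as in that lemma, let

$$
E(t)=\sup_{[t_3,t]}\|\nabla r\|^2+\int_{t_3}^tD,\qquad N=1+M-M_0.
$$

The function $E$ is continuous, and $E(t_3)\le\Lambda^{-2}$. We work on the largest interval on which $E\le1$. Since $1\le N^2\le c(1+M^2)$ and $N'\le-\Lambda$, we have

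$$
\int_{t_3}^tN^{-2}\le\frac1{\Lambda N(t)},\qquad\int_{t_3}^t\|\Delta r\|^2\le\frac{cE(t)}{N(t)^2},\qquad\int_{t_3}^t\|\Delta r\|\le c\Lambda^{-1/2}.\tag{5.11}
$$

STEP 3. *Estimate for the velocity.* Because $\alpha_3g=0$, the large function $h$ does not appear in the momentum equation. Subtracting $u_T$ and testing with $w$ gives

$$
\frac d{dt}\|w\|^2+\nu\|\nabla w\|^2\le c\|w\|^2+c(1+\|\Delta r\|)\|w\|+c\|\nabla r\|^2\|\Delta r\|^2.
$$

By (5.11) and Gronwall's lemma,

$$
\|w(t)\|^2+\int_{t_3}^t\|\nabla w\|^2\le c\big(\Lambda^{-1}+E(t)^2N(t)^{-2}\big).\tag{5.12}
$$

In particular, $\|u\|$ and $\int\|u\|_{L^4}^4$ are bounded. Thus Lemma 5.2 applies with a fixed $R$.

STEP 4. *Estimate for the temperature.* We have

$$
\partial_t\zeta+u\cdot\nabla\zeta-\kappa\Delta\zeta=G_1:=\kappa l_h\Delta\psi+g\cdot u-w\cdot\nabla h^a+(t-t_3)\mathcal L^2\Theta,
$$

and $\|G_1\|\le c(\Lambda^{1/2}+\Lambda\|w\|+\|\Delta r\|)$. Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ has source $G_1$ and zero initial value, while $\zeta_2$ has zero source. By (5.8), $\int\|\nabla\zeta_2\|^2\le c\Lambda^{-2}$. Testing the equation for $\zeta_1$ with $-\Delta\zeta_1$ gives

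$$
\frac d{dt}\|\nabla\zeta_1\|^2+\kappa\|\Delta\zeta_1\|^2\le c\|u\|_{L^4}^4\|\nabla\zeta_1\|^2+c\|G_1\|^2.
$$

Using (5.11), (5.12) and $T-t_3\le\pi\Lambda^{-1/2}$, we obtain

$$
\|\nabla\zeta_1(t)\|^2+\int_{t_3}^t\|\Delta\zeta_1\|^2\le c\big(\Lambda^{1/2}+\Lambda E(t)^2N(t)^{-1}\big).\tag{5.13}
$$

STEP 5. *Closing the estimates.* On the initial interval where $N\ge\Lambda^{1/3}$, equation (5.10) gives

$$
2|(e,\Delta r)|\le\tfrac{c_0}2D+cN^{-2}(\|\Delta\zeta_1\|^2+\Lambda)+c\|\nabla\zeta_2\|^2.
$$

By (5.11) and (5.13), the integral of the last two terms over this interval, up to time $t$, is at most $c(\Lambda^{-1/6}+E(t)^2)$.

The remaining interval has length at most $\Lambda^{-2/3}$, and the integral of $\Lambda/N$ over it is at most $\log\Lambda$. There we integrate by parts in every term to get

$$
2|(e,\Delta r)|\le\tfrac{c_0}2D+c\big(\|\nabla\zeta_1\|^2+\|\nabla\zeta_2\|^2+\Lambda^{1/2}\big).
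$$

By (5.13), the integral of the terms in parentheses is at most $c(\Lambda^{-1/6}+E(t)^2\log\Lambda)$. Integrating (5.5), we conclude that

$$
E(t)\le c\big(\Lambda^{-1/6}+E(t)^2\log\Lambda\big).
$$

For large $\Lambda$, continuity forces $E\le2c\Lambda^{-1/6}$ on all of $[t_3,T]$. The theorem now follows from (5.9) and (5.12). □

## 6. Analysis of the Control Problem

In this section $\Omega$ and $\omega$ are as in the introduction, $0<\tau<T$, and $(\phi_0,u_0,\theta_0)\in Y\times H\times X$ is arbitrary.

### 6.1. Tracking and approximate controllability

**Theorem 6.1.** *Let $u_d\in\mathcal X_\tau$, let $\theta_T\in X$ have zero average, and let $\varepsilon>0$. There are controls $y\in\mathcal D^2$ and $z\in\mathcal D$, with $y=0$ if (H) holds, such that the solution of (1.1)–(1.2) satisfies*

$$
\|u-u_d\|_{\mathcal X_\tau}+\|\theta(T)-\langle\theta(T)\rangle-\theta_T\|<\varepsilon.
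$$

*Proof.* STEP 1. *A reference solution.* By density, we may assume that $u_d$ is smooth on $[0,T]\times\bar\Omega$, is divergence-free, has compact spatial support in $\Omega$, and equals a time-independent field $u_T$ near $t=T$. Choose a smooth function $\chi(t)$ equal to one near $t_1$ and to zero for $t\ge\tau$, and put

$$
\bar u=\chi\,e^{-(t-t_1)A_S}u_*+(1-\chi)u_d\in L^2(t_1,T;V)\cap H^1(t_1,T;V^*).
$$

Let $t_2\in(\tau,T]$. For $z\in L^2((\tau,t_2)\times\omega)$, extended by zero, let $\bar h$ solve the second equation of (2.3) with velocity $\bar u$, source $G=z$ and $\bar h(t_1)=h_*$.

The values $\bar h(t_2)$ are dense in $X$. Indeed, an element orthogonal to all their differences is the terminal value of a solution of

$$
-\partial_tq-u_d\cdot\nabla q-\kappa\Delta q=0,\qquad\partial_nq=0,
$$

that vanishes in $(\tau,t_2)\times\omega$. The coefficients are smooth and $\Omega$ is connected, so $q$ vanishes in $(\tau,t_2)\times\Omega$ by unique continuation [19].

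Define $\bar F=\partial_t\bar u+(\bar u\cdot\nabla)\bar u-\nu\Delta\bar u-\alpha_3\bar hg$ on $(t_1,t_2)$, and $\bar F=0$ afterwards. Then $\bar F\in L^2(V^*)$, and the solution of (2.3) in Theorem 5.3 coincides with $(\bar u,\bar h)$ on $[t_1,t_2]$.

STEP 2. *Conclusion.* Take $t_2=T$ and choose $z$ with $\|\bar h(T)-\theta_T\|<\varepsilon/2$. For the solutions given by Theorem 5.3,

$$
\theta_n-\langle\theta_n\rangle=h_n-\langle h_n\rangle+l_h\psi_n.
$$

They therefore satisfy the required strict inequality for large $n$. By Theorem 3.3, the pair $(u_n,\theta_n(T))$ can be approximated by solutions of (1.1)–(1.2) with controls of the stated form. □

**Theorem 6.2.** *Assume $\alpha_3g=0$. Let $u_d\in\mathcal X_\tau$, let $\phi_T\in Y$ satisfy $\langle\phi_T\rangle=\langle\phi_0\rangle$, and let $\varepsilon>0$. There are controls $y\in\mathcal D^2$ and $z\in\mathcal D$, with $y=0$ if $\alpha_2g=0$, such that the solution of (1.1)–(1.2) satisfies*

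$$
\|u-u_d\|_{\mathcal X_\tau}+\|\phi(T)-\phi_T\|_Y<\varepsilon.
$$

*Proof.* We make the same assumptions on $u_d$ as in the previous proof and choose the parameters in the order $Q$, $\Lambda$, $z$, $n$.

First choose $Q$ such that

$$
\|M_0+\tfrac13P-\gamma_0(mA_N)^{2/3}Q-\phi_T\|_Y<\varepsilon/4.
$$

This is possible because the nonconstant eigenfunctions of $A_N$ span a dense subspace of the functions in $Y$ with zero average.

Next fix $\Lambda$ so large that $t_2:=t_\Lambda>\tau$, that $u_d=u_T$ on $[t_2,T]$, and that the errors in Theorem 5.4, measured in the energy norm and in $Y$, add up to less than $\varepsilon/4$. Then use Step 1 of the previous proof to choose $z$ with $\|\bar h(t_2)-\Theta\|<(2\Lambda)^{-1}$.

Consider the solutions given by Theorem 5.3, and define $t_3$ by $M_\Lambda(t_3)=M_n$. Then $t_3\downarrow t_2$ as $n\to\infty$. By properties 2 and 3 and the continuity of the limit solution, condition (5.8) holds for large $n$. Moreover, the energy norm of $u_n-u_d$ over $[\tau,t_3]$ is less than $\varepsilon/4$ for large $n$.

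Fix such an $n$ with $M_n\ge\Lambda$, and replace the source on $(t_3,T)$ by $(M_\Lambda'\rho,0,0)$. The resulting source is localized. By Theorem 5.4, its solution satisfies the required inequality. Since $M(T)=M_0$, Theorem 3.3 completes the proof. □

### 6.2. Vanishing regularization in the optimal control problem

Let $u_d\in L^2(\tau,T;V)$, $u_T\in H$, and $\phi_T\in Y$ with $\langle\phi_T\rangle=\langle\phi_0\rangle$. For nonnegative weights $\alpha_f,\beta_f,\beta_o$, consider

$$
J_\gamma=\frac{\alpha_f}2\int_\tau^T\|u-u_d\|_V^2+\frac{\beta_f}2\|u(T)-u_T\|^2+\frac{\beta_o}2\|\phi(T)-\phi_T\|_Y^2+\frac\gamma2\int_0^T\!\!\int_\omega(|y|^2+z^2).
$$

For $\alpha_f=0$ this is one of the functionals studied in [17].

**Corollary 6.3.** *Suppose that $\beta_o=0$ or $\alpha_3g=0$. Then the infimum of $J_\gamma$ over all square-integrable controls supported in $\omega$ tends to zero as $\gamma\downarrow0$. Under (H), this remains true with the constraint $y=0$. In particular, the weighted tracking error of any family of minimizers tends to zero.*

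*Proof.* The pairs $(v,v(T))$ with $v\in\mathcal X_\tau$ are dense in $L^2(\tau,T;V)\times H$. By Theorem 6.1 or 6.2, for each $\varepsilon>0$ there is a control for which the first three terms of $J_\gamma$ add up to less than $\varepsilon$. Keeping this control fixed gives $\limsup_{\gamma\downarrow0}\inf J_\gamma\le\varepsilon$. □

**Remark 6.4.** Unbounded controls are necessary for these density results. By Lemma 3.1(a), for strong initial data a bounded set of controls produces a relatively compact set of velocity histories.

Three questions remain open: whether Theorem 6.2 holds when $\alpha_3g\ne0$, whether the terminal temperature can be prescribed in that theorem as well, and whether $\tau=0$ is allowed when $u_d(0)=u_0$.
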